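# How Many Reputation Tiers Does Payment Boosting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

PropeRBoost scales a crowd worker's payments by a published reputation. The requester's expected loss to any strategic worker is bounded, and so is the expected pay withheld from a good worker. We determine how coarse the reputation can be. We consider mechanisms that observe one agreement bit per round and remember only a public tier, which takes one of $m_t$ values in round $t$, with $m_t$ nondecreasing. Their rules may be randomized and may change arbitrarily over time.

For a good worker whose agreement is not certain, the two guarantees can hold together if and only if $\sum_t e^{-\lambda m_t}<\infty$, where $\lambda$ is an explicit function of her proficiency. With a fixed number $m$ of tiers and bounded loss, the smallest long-run fraction of pay withheld from her is $\Theta(e^{-\lambda m})$. All three guarantees of PropeRBoost can be obtained with $(1+o(1))\ln t/\lambda$ tiers, and this leading constant is optimal.

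## Introduction

A requester who cannot charge workers for bad answers can still reduce their future payments. PropeRBoost (Radanovic and Faltings 2016) does so by multiplying each payment by a scale in $[0,1]$ that is computed from a reputation. It has three properties:

1. No worker can inflict more than a bounded expected loss.
2. A consistently good worker forgoes only a bounded expected amount of pay.
3. A worker whose average proficiency converges to an unacceptable level earns a vanishing average payment.

These properties come from a finely graded reputation. Even with two-valued scores, it has $t$ possible values in round $t$. Platforms, on the other hand, often describe a worker's standing by a few levels or badges. We ask how many levels the three properties require.

The cost of protection against manipulation has been studied for recommender systems (Resnick and Sami 2007; 2008) and for online prediction (Kapralov and Panigrahy 2011), with no limit on the number of states. Work on finite-state prediction (Meron and Feder 2004; Lu and Lu 2011) limits the states, but concerns worst-case regret rather than the pay withheld from a good worker.

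The closest results concern hypothesis testing with finite memory, surveyed in (Berg, Ordentlich, and Shayevitz 2024). For machines whose rules do not change over time, the optimal error is exponentially small in the number of states (Hellman and Cover 1970). The exponent is also known when the samples are controlled by an adversary who sees the state (Managoli and Prabhakaran 2026).

These lower bounds do not apply to machines that have a clock, as every platform does. Four states and a clock suffice to decide, with vanishing error, whether the bias of a coin is above or below a threshold (Cover 1969; see also Koplowitz 1975). Among workers of constant proficiency, four tiers therefore give asymptotically full pay to the good ones and asymptotically nothing to the bad ones.

**Contribution:** We show that no fixed number of tiers can give good workers asymptotically full pay while keeping the loss to strategic workers sublinear, provided that the tier is public and is the mechanism's only memory. Our lower bound holds at every horizon and for arbitrary time-varying randomized rules. We then construct a mechanism, TierBoost, whose withheld pay matches the bound up to a constant factor and an additive constant, without knowing the worker's proficiency. A second version has all three properties with an asymptotically optimal, logarithmic number of tiers.

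Several ingredients are borrowed. The potential in the lower bound is, up to sign and normalization, a spectral risk measure (Acerbi 2002). The exponent $\lambda$ is the Lundberg exponent of ruin theory (Asmussen and Albrecher 2010). TierBoost treats reputation as credit to be staked (Resnick and Sami 2007) and rounds it at random, as in approximate counting (Morris 1978). Its use of a clock to amplify evidence follows the idea of (Cover 1969).

## Preliminaries

We use the setting of (Radanovic and Faltings 2016), with one binary task per round. In round $t$, the worker chooses a proficiency $p_t\in[0,1]$, which is the probability that her answer is correct. The choice may depend on the entire past. The lowest acceptable proficiency is $p_l\in[\frac12,1)$.

Her answer is compared with an estimate that is independently correct with known probability $q\in(\frac12,1]$. Let $Y_t=1$ if the two agree and $Y_t=0$ otherwise. Given the past and $p_t$, the probability of agreement is $r(p_t)$, where

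$$r(p)=1-q+\kappa p,\qquad \kappa=2q-1 .$$

We write $a=r(p_l)\in[\frac12,1)$. A *good worker* has constant proficiency $p>p_l$ with $r=r(p)<1$. The last condition excludes only the case $p=q=1$.

### Tiered Mechanisms

Let $m_1\le m_2\le\dots$ be positive integers. In round $t$, a *mechanism with $(m_t)$ tiers* is in a state $s_t$, called the tier, which belongs to a set of size at most $m_t$. It publishes $s_t$ and a scale $\sigma_t=\sigma_t(s_t)\in[0,1]$ before the worker chooses $p_t$. It then draws $s_{t+1}$, using fresh randomness, from a distribution that depends only on $(t,s_t,Y_t)$.

PropeRBoost also publishes its state, since its scale determines its reputation. With a uniform prior on the answers, it is a mechanism with $m_t=t$ tiers.

A mechanism could read the answer and the estimate themselves rather than $Y_t$. This adds nothing if the prior is uniform or if $q=1$, because the law of that pair given $Y_t$ then does not depend on $p_t$. In all other cases, the pair can be simulated from the bit that tells whether the answer is correct. Our lower bound therefore applies to such mechanisms with $q$ replaced by $1$.

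### Loss and Shortfall

The requester's gain in a round is $\sigma_t(p_t-p_l)$. We define the *loss* and the *shortfall* as

$$L(T)=\sup_{\text{workers}}\mathbb E\sum_{t=1}^T\sigma_t(p_l-p_t),\qquad S_p(T)=\mathbb E_p\sum_{t=1}^T(1-\sigma_t),$$

where $\mathbb E_p$ refers to the good worker with proficiency $p$. Property 1 says that $L$ is bounded. Property 2 says that $S_p$ is bounded for good workers above a second threshold $p_u>p_l$.

### The Exponent

For a good worker, let

$$\psi(\ell)=-\ln\left(1-r+re^{-\ell}\right),\qquad \ell\ge0 .$$

This function is bounded and strictly concave, with $\psi(0)=0$ and $\psi'(0)=r>a$. Hence there is a unique $\lambda=\lambda(p)>0$ with $\psi(\lambda)=a\lambda$, that is,

$$r\,e^{-\lambda(1-a)}+(1-r)\,e^{\lambda a}=1. \tag{1}$$

Since $\psi$ increases with $r$, the exponent $\lambda(p)$ increases with $p$. We put $u^*=\psi'(\lambda)$.

**Proposition 1.** *We have $1-q\le u^*<a$, and for all $\ell\ge0$,*

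$$\max\{\psi(\ell),\,u^*\ell\}\le u^*\ell+(a-u^*)\lambda. \tag{2}$$

*Proof.* Strict concavity gives $u^*<\psi(\lambda)/\lambda=a$. The right side of (2) is the tangent to $\psi$ at $\lambda$, so (2) follows.

Let $\lambda_0=2\ln\frac r{1-r}$. Substitution gives $\psi(\lambda_0)=\lambda_0/2\le a\lambda_0$, so $\lambda\le\lambda_0$. Therefore $u^*\ge\psi'(\lambda_0)=1-r\ge1-q$. □

## Lower Bound

**Theorem 1.** *Consider any mechanism with $(m_t)$ tiers and any good worker. Let $\delta_t=1/(e^{\lambda m_t+1}-1)$ and $d=(a-u^*)/\kappa$. Then, for every $T$,*

$$S_p(T)+\frac{\delta_1(\lambda m_1+1)}{d}\,L(T)\;\ge\;\sum_{t=1}^T\delta_t .$$

The proof values each tier by the loss that a strategic worker could still inflict from it. It then follows a good worker and averages this value, placing most of the weight on her unluckiest outcomes. The weight is spread over $\lambda m_t+1$ units of log-probability. A paid tier that covers more than $\lambda$ of these units pulls the average down, and the average cannot become negative.

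*Proof.* **Values.** Let $v_t(s)$ be the largest expected value of $\sum_{i=t}^T\sigma_i(a-r(p_i))$ that a worker can obtain from $s_t=s$, and let $v_{T+1}=0$. She can always play $p_l$, so $v_t\ge0$. Moreover, $\mathbb E\,v_1(s_1)=\kappa L(T)$.

Let $v_t^y(s)$ be the expectation of $v_{t+1}(s_{t+1})$ given $s_t=s$ and $Y_t=y$. A worker can produce any agreement probability $u\in[1-q,q]$, so

$$u\,v_t^1(s)+(1-u)\,v_t^0(s)\le v_t(s)-\sigma_t(s)(a-u)\quad\text{for all }u\in[1-q,q]. \tag{3}$$

From now on, all probabilities refer to the good worker, and $Z_t=v_t(s_t)$.

**Potential.** For a bounded random variable $Z\ge0$ with quantile function $Q_Z$, define

$$\Phi_\delta(Z)=\int_0^1\varphi_\delta(x)Q_Z(x)\,dx,\qquad\varphi_\delta(x)=\frac{\delta}{x+\delta}.$$

This quantity is nonnegative and nondecreasing in $\delta$. If $U$ is uniform on $[0,1]$ and has any joint law with $Z$, then

$$\Phi_\delta(Z)\le\mathbb E[\varphi_\delta(U)Z]. \tag{4}$$

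Indeed, $\varphi_\delta$ is decreasing, so $\mathbb E[\varphi_\delta(U)\mathbb 1_{Z>z}]\ge\int_{\Pr(Z\le z)}^1\varphi_\delta$. Integrating over $z\ge0$ gives (4).

**One round.** Fix $t$, and write $\delta=\delta_t$ and $\varphi=\varphi_\delta$. List the tiers with $\mu_s=\Pr(s_t=s)>0$ in increasing order of $v_t(s)$. Partition $[0,1]$, in that order, into intervals $I_s=[F_s-\mu_s,F_s]$. Put

$$\ell_s=\ln\frac{F_s+\delta}{F_s-\mu_s+\delta}.$$

Then

$$\int_{I_s}\varphi=\delta\ell_s\le\mu_s,\qquad\sum_s\ell_s=\lambda m_t+1,\qquad\Phi_\delta(Z_t)=\sum_s\delta\ell_s\,v_t(s). \tag{5}$$

Let $u_s=\max\{\psi(\ell_s)/\ell_s,\,u^*\}$. By Proposition 1 and the inequality $\psi(\ell)\le r\ell$, we have $1-q\le u_s\le r\le q$. Inequality (2) gives

$$(a-u_s)\ell_s\ge(a-u^*)(\ell_s-\lambda). \tag{6}$$

Now slide an interval of length $r\mu_s$ inside $I_s$. At the left end, the integral of $\varphi$ over it is at least $r\delta\ell_s$. At the right end, it equals

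$$\delta\ln\frac{F_s+\delta}{F_s+\delta-r\mu_s}=\delta\,\psi(\ell_s).$$

By continuity, some position $A_s$ satisfies $\int_{A_s}\varphi=u_s\delta\ell_s$.

Draw $U$ uniformly from $A_s$ when $(s_t,Y_t)=(s,1)$, and uniformly from $I_s\setminus A_s$ when $(s_t,Y_t)=(s,0)$. Do so independently of $s_{t+1}$, given $(s_t,Y_t)$. The length of each of these sets equals the probability of the corresponding event, so $U$ is uniform on $[0,1]$. Applying (4), then (3) and (6), we obtain

$$\begin{aligned}\Phi_\delta(Z_{t+1})&\le\sum_s\delta\ell_s\left[u_sv_t^1(s)+(1-u_s)v_t^0(s)\right]\\&\le\Phi_\delta(Z_t)-(a-u^*)\sum_s\sigma_t(s)\,\delta(\ell_s-\lambda).\end{aligned}$$

There are at most $m_t$ tiers, so (5) gives

$$\sum_s\sigma_t(s)\,\delta(\ell_s-\lambda)\ge\delta\sum_s\ell_s-\delta\lambda m_t-\sum_s(1-\sigma_t(s))\mu_s=\delta-\mathbb E_p(1-\sigma_t).$$

**Summation.** Since $\delta_{t+1}\le\delta_t$, we have shown that

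$$\Phi_{\delta_{t+1}}(Z_{t+1})\le\Phi_{\delta_t}(Z_t)-(a-u^*)\left[\delta_t-\mathbb E_p(1-\sigma_t)\right].$$

The final potential is $0$. By (4), with $U$ independent of $Z_1$, the initial potential is at most $\delta_1(\lambda m_1+1)\kappa L(T)$. Summing over $t\le T$ and dividing by $a-u^*$ proves the theorem. □

In particular, every mechanism with a fixed number $m$ of tiers and $L(T)=o(T)$ satisfies

$$\liminf_{T\to\infty}\frac{S_p(T)}T\ge\frac1{e^{\lambda m+1}-1}. \tag{7}$$

## TierBoost

With a fixed number of tiers, a mechanism that matches (7) has to use its clock. To see this, suppose that its rules do not depend on $t$. A good worker and a worker of constant proficiency in $(0,p_l)$ then induce Markov chains with the same transition graph. Bounded loss forces every reachable recurrent tier to have scale $0$, so the good worker's total expected pay is finite.

TierBoost attaches a nonnegative *credit* to each tier in each round. Credit is a function of the tier and the clock, so it needs no memory of its own. A transition from a tier with credit $c$ and scale $\sigma$ is *sound* if, for both $y\in\{0,1\}$,

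$$\mathbb E[\text{next credit}\mid Y_t=y]\le c+\sigma(y-a).$$

One tier, called *idle*, has credit and scale $0$. Three tiers form a *lift*, which lets an idle worker turn a very small grant into a large credit. The remaining tiers form a *window*, in which she is paid in full.

### The Lift

**Proposition 2.** *Let $C_0=6/(1-a)$. For every $H>0$ and all integers $N\ge1$ and $j\ge0$, there is a procedure $\mathrm{Lift}(H,N,j)$, which does not depend on $p$, with the following properties.*

1. *It uses three tiers besides the idle tier, and all its transitions are sound.*
2. *It starts from credit $H2^{-N}$. After a fixed number of rounds, at most $C_04^j(H+N4^{\sqrt N})$, the worker either has credit $H$ or is idle.*
3. *A good worker reaches credit $H$ with probability at least $\exp(-K\rho^j)$, where $K<\infty$ and $\rho\in(0,1)$ depend only on $a$ and $r$.*

*Proof.* The tiers are called *climbing*, *fallen* and *done*. The last two have scale $0$. We build the procedure in four layers.

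**Ramp.** A ramp with floor $z\ge0$ and width $w>0$ takes a climbing worker from credit $z+w$ either to $z+2w$ or to the fallen tier, which has credit $z$. It lasts

$$R=\left\lceil\frac{w+1}{1-a}\right\rceil\le\frac{w+2}{1-a}$$

rounds. The climbing tier has scale $\sigma=w/(R(1-a))\le\min\{1,w\}$. Its credit after $i$ rounds is $z+y_i$, where $y_i=w+i\sigma(1-a)$.

In round $i+1$, a climbing worker who agrees keeps climbing. One who disagrees falls with probability $\sigma/y_{i+1}$ and otherwise keeps climbing. Her expected credit is $z+y_i+\sigma(1-a)$ in the first case and $z+y_i-\sigma a$ in the second, so the transition is sound.

Let $\beta=(1-r)/(1-a)\in(0,1)$. A good worker survives round $i+1$ with probability

$$1-\beta\left(1-\frac{y_i}{y_{i+1}}\right)\ge\left(\frac{y_i}{y_{i+1}}\right)^\beta,$$

by the weighted AM–GM inequality. She therefore falls during the ramp with probability at most $f=1-2^{-\beta}<\frac12$. We set $\rho=2f$.

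**Raise.** Let $J\ge1$ and $0<x\le c\,2^{-J}$. A raise takes credit $c$ to $c+x$ by the gambler's doubling system. For $i=0,\dots,J-1$, run a ramp with width $2^ix$ and floor $c+x-2^{i+1}x\ge0$.

A worker who completes a ramp has credit $c+x$ and waits in the done tier. A worker who falls has exactly the starting credit of the next ramp, and resumes climbing when it begins. After $J$ falls she becomes idle. The raise lasts at most $(2^Jx+2J)/(1-a)$ rounds, and a good worker fails it with probability at most $f^J$.

**Doubling.** To go from credit $c$ to $2c$, perform $2^J$ consecutive raises, each by $x=c2^{-J}$. This lasts at most $2^J(c+2J)/(1-a)$ rounds. A good worker succeeds with probability at least $(1-f^J)^{2^J}\ge\exp(-2\rho^J)$.

**Lift.** For $i=N,N-1,\dots,1$, double the credit $H2^{-i}$ using $J_i=j+\lceil\sqrt i\,\rceil$. The success probability is at least $\exp(-K\rho^j)$, where $K=2\sum_{i\ge1}\rho^{\sqrt i}<\infty$. Since $2J\le2^J$ and $\sum_{i\ge1}2^{1+\sqrt i-i}<6$, the duration is at most

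$$\frac1{1-a}\sum_{i=1}^N\left(2^{J_i-i}H+4^{J_i}\right)\le C_04^j\left(H+N4^{\sqrt N}\right).$$

The ramps follow a fixed timetable and run one at a time. The clock thus determines all the loop indices, and the same three tiers serve throughout. □

### The Window and the Schedule

Fix $\varepsilon>0$, and assume that $m_t\ge5$ for all large $t$. Time is divided into blocks $[t_k,t_{k+1})$, with one lift per block. We use two schedules.

| Schedule | Block start $t_k$ | Height $h(t)$ | Lift parameter $j_k$ |
|---|---|---|---|
| quadratic | $k^2$ | $\sqrt t/C_0$ | $0$ |
| geometric | $2^k$ | $t/\ln t$ | $\lfloor\frac14\log_2k\rfloor$ |

Define

$$H_t=\lceil at+h(t)\rceil-at,\qquad\xi_t=H_{t+1}-H_t+a,\qquad n_t=\min\{m_t-4,\lfloor h(t)/2\rfloor\}.$$

Thus $h(t)\le H_t<h(t)+1$. Let $N_k$ be the least positive integer with $H_{t_{k+1}}2^{-N_k}\le\kappa\varepsilon/k^2$. Block $k$ runs $\mathrm{Lift}(H_{t_{k+1}},N_k,j_k)$.

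On the quadratic schedule, $N_k=O(\ln k)$, and the lift lasts at most $k+o(k)$ of the block's $2k+1$ rounds. On the geometric schedule, $N_k=O(k)$, and it lasts $O(2^k/\sqrt k)$ of the block's $2^k$ rounds. We can therefore choose $k_0\ge2$ such that, from block $k_0$ on, every lift fits in its block, $n_t\ge1$, and $0\le h(t+1)-h(t)\le1-a$. From then on, $\xi_t\in\{0,1\}$ and $n_t$ is nondecreasing.

The window has a tier for each *depth* $D\in\{0,\dots,n_t-1\}$, with credit $H_t-D$ and scale $1$. The credit of its lowest tier in round $t+1$ is

$$b_t=H_{t+1}-n_{t+1}+1\in\left[\tfrac12h(t+1)+1,\;h(t+1)+1\right].$$

Algorithm 1 uses at most $n_t+4\le m_t$ tiers from round $t_{k_0}$ on, and one tier before that.

**Algorithm 1: TierBoost**

```
Data: ε > 0, p_l, q, tier counts (m_t), a schedule
The worker is idle until round t_{k0}
for k = k0, k0 + 1, ... do
    if the worker is idle then
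        Grant her credit H_{t_{k+1}} · 2^(−N_k) and start the lift
    for t = t_k to t_{k+1} − 1 do
        Publish the tier and its scale σ_t
        Obtain the answer X_t and the agreement bit Y_t
        Pay σ_t · Payment(X_t)
        if she is in the lift then
            Follow the lift; after success, wait in the done tier
        if she is in the window at depth D then
            D = max(0, D + ξ_t − Y_t)
            if D = n_{t+1} then                          (overflow)
                With probability 1/b_t, make her idle    (ejection)
                Otherwise set D = n_{t+1} − 1
    if she completed this block's lift then
        Place her in the window at depth 0
```

### Property 1: Bounded Loss

**Theorem 2.** *On either schedule, TierBoost satisfies $L(T)\le\varepsilon$ for all $T$.*

*Proof.* The depth update is sound, because

$$H_{t+1}-\max\{0,D+\xi_t-Y_t\}\le(H_t-D)+(Y_t-a).$$

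An overflow replaces credit $b_t-1$ by a lottery between $b_t$ and $0$ that has the same mean. The lift is sound, and entering the window preserves credit. Thus all transitions are sound apart from the grants, which total at most $\kappa\varepsilon\sum_{k\ge2}k^{-2}\le\kappa\varepsilon$.

Credit starts at $0$ and is never negative. For every worker, it follows that

$$0\le\kappa\varepsilon+\mathbb E\sum_{t=1}^T\sigma_t(Y_t-a)=\kappa\varepsilon+\kappa\,\mathbb E\sum_{t=1}^T\sigma_t(p_t-p_l).\qquad\square$$

### Property 2: Optimal Shortfall

**Theorem 3.** *For every good worker, TierBoost satisfies the following bounds, with constants $C$ and $C'$ that do not depend on $T$.*

*(a) On the quadratic schedule,*

$$S_p(T)\le C'+C\sum_{t=1}^Te^{-\lambda m_t},$$

*where $C$ depends only on $p$, $p_l$ and $q$.*

*(b) On the geometric schedule, if $m_t=O(\ln t)$,*

$$S_p(T)\le C'+C\sum_{t=1}^T(\ln t)\,e^{-\lambda m_t}.$$

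*Proof.* The worker is paid in full while she is in the window. It suffices to bound the time until her first entry and the time she spends outside after ejections.

**Overflows.** Suppose that an overflow occurs in round $t$. Let $\tau\le t$ be the last round of her current stay in which her depth was $0$. Such a round exists because she enters at depth $0$. Then $\sum_{i=\tau}^t(\xi_i-Y_i)\ge n_{t+1}\ge n_t$.

Put $\nu_t=h(t+1)/(t+1)$, which tends to $0$. Since $h(x)/x$ is decreasing, $h(t+1)-h(\tau)\le\nu_t(t+1-\tau)$. Hence $\sum_{i=\tau}^t\xi_i\le1+(a+\nu_t)(t+1-\tau)$, and an overflow implies

$$\max_{\tau\le t}\sum_{i=\tau}^t(a+\nu_t-Y_i)\ge n_t-1. \tag{8}$$

Let $\lambda_t=\lambda-2\lambda\nu_t/(a-u^*)$. Expanding $\psi$ at $\lambda$ gives

$$\psi(\lambda_t)-(a+\nu_t)\lambda_t=\lambda\nu_t+O(\nu_t^2).$$

For large $t$, therefore, $\lambda_t>0$ and $\mathbb E_p\,e^{\lambda_t(a+\nu_t-Y_i)}\le1$. The bits $Y_i$ are independent, so the products of these exponentials, taken backwards from $i=t$, form a nonnegative supermartingale. By the maximal inequality, (8) has probability at most $e^{-\lambda_t(n_t-1)}$.

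The product $\nu_tn_t$ is at most $1$ in case (a) and is bounded in case (b). We conclude that

$$\Pr(\text{overflow in round }t)\le C_1e^{-\lambda n_t}.$$

Enlarging $C_1$ covers the finitely many remaining $t$, since $n_t\le h(t)/2$. In case (a), $C_1$ depends only on $a$ and $r$. An ejection in round $t$ thus has probability at most $2C_1e^{-\lambda n_t}/h(t)$.

**Recovery.** Suppose that she is ejected in round $t$ of block $k$. She returns in round $t_{k+1+G}$, where $G$ is the number of lifts she needs. By Proposition 2, the lift of block $i$ succeeds with conditional probability at least $\exp(-K\rho^{j_i})\ge e^{-K}$.

In case (a), $G$ is dominated by a geometric variable with parameter $e^{-K}$. Her expected absence is at most $\mathbb E(k+1+G)^2-k^2=O(\sqrt t)$, with a constant that depends only on $K$.

In case (b), the success probability is at least $\frac34$ in all but finitely many blocks. So $\mathbb E\,2^G$ is bounded uniformly in $k$, and her expected absence is $O(t)$.

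In both cases, the same estimates show that her first entry has finite expected time.

**Summation.** Multiplying the ejection probability by the expected absence, we find that round $t$ contributes $O(e^{-\lambda n_t})$ in case (a) and $O((\ln t)e^{-\lambda n_t})$ in case (b). Finally,

$$e^{-\lambda n_t}\le e^{4\lambda}e^{-\lambda m_t}+e^{-\lambda\lfloor h(t)/2\rfloor},$$

and the last term is summable even after multiplication by $\ln t$. □

Theorems 1, 2 and 3(a) together give the characterization.

**Corollary 1.** *Fix a good worker, and let $\lambda=\lambda(p)$.*

1. *For nondecreasing $(m_t)$, some mechanism with $(m_t)$ tiers has bounded loss and bounded shortfall if and only if $\sum_te^{-\lambda m_t}<\infty$. The bound on the loss can then be any $\varepsilon>0$.*
2. *For every $m\ge5$ and $\varepsilon>0$, the infimum of $\limsup_TS_p(T)/T$, over mechanisms with $m$ tiers and loss at most $\varepsilon$, lies between $e^{-\lambda m-1}$ and $Ce^{-\lambda m}$. Here $C$ depends on neither $m$ nor $\varepsilon$.*

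TierBoost does not take $p$ as an input. One mechanism therefore attains the optimal exponent for all good workers at once.

### Property 3: Vanishing Payments for Low Quality Work

Let payments take values in $[0,B]$. If $p_t\le p'<p_l$ in every round, then Theorem 2 bounds the total expected payment by $B\varepsilon/(p_l-p')$ on either schedule. The geometric schedule also handles workers who are bad only on average.

**Theorem 4.** *On the geometric schedule, suppose that $\frac1T\sum_{t\le T}p_t$ converges almost surely to a limit $\hat p<p_l$. Then the worker's average payment converges to $0$, almost surely and in expectation.*

*Proof.* By the strong law for bounded martingale differences, $\frac1T\sum_{t\le T}Y_t\to r(\hat p)<a$ almost surely.

Each overflow in block $k$ causes an ejection with conditional probability $1/b_t\ge ck2^{-k}$, for a constant $c>0$. The probability of surviving $\lceil2^k/\sqrt k\rceil$ overflows in that block is thus at most $e^{-c\sqrt k}$. By the Borel–Cantelli lemma, this almost surely happens in only finitely many blocks.

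Fix $\zeta\in(0,1)$ and let $M=\lceil\zeta2^k\rceil$. Suppose that the worker starts block $k$ in the window and is not ejected in its first $M$ rounds. In each of these rounds,

$$D_{t+1}\ge D_t+\xi_t-Y_t-\mathbb 1_{\text{overflow}}.$$

Over these rounds, $\sum\xi_t\ge aM-1$ and $\sum Y_t=r(\hat p)M+o(2^k)$, while the depth is $o(2^k)$. She must therefore survive at least $(a-r(\hat p))\zeta2^k-o(2^k)$ overflows. Almost surely, this occurs for only finitely many $k$.

She can enter the window only at the start of a block, and the lift lasts $o(2^k)$ rounds. Her scales in block $k$ thus sum to at most $\zeta2^k+o(2^k)$, which gives $\limsup_T\frac1T\sum_{t\le T}\sigma_t\le2\zeta$. Letting $\zeta\to0$ proves almost sure convergence. Bounded convergence gives convergence in expectation. □

**Corollary 2.** *Let $p_u>p_l$ with $r(p_u)<1$, and let*

$$m_t=\left\lceil\frac{\ln t+3\ln\ln t}{\lambda(p_u)}\right\rceil\quad\text{for }t\ge3,\qquad m_1=m_2=1.$$

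*On the geometric schedule, TierBoost has loss at most $\varepsilon$, has bounded shortfall for every good worker with $p\ge p_u$, and satisfies Theorem 4. Any tiered mechanism with the first two properties has $m_t\ge\ln t/\lambda(p_u)$ for all large $t$.*

*Proof.* For $p\ge p_u$, the terms of the series in Theorem 3(b) are at most $1/(t\ln^2t)$ when $t\ge3$. Together with Theorems 2 and 4, this proves the first claim.

Conversely, by Theorem 1, the nonincreasing sequence $e^{-\lambda(p_u)m_t}$ must be summable. It is therefore $o(1/t)$. □

## Numerical Example

The crowd-sensing scenario of (Radanovic and Faltings 2016) has a uniform prior, one report per round, $p_l=0.75$, and estimated accuracies $q\approx0.6$ and $p\approx0.86$. With these values, $a=0.55$ and $r=0.572$, and equation (1) gives $\lambda\approx0.178$.

By (7), any mechanism with five public tiers and sublinear loss withholds more than 17% of a good sensor's scale in the long run. With ten tiers it withholds more than 6%. Bringing the figure below 1% requires at least 21 tiers.

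## Conclusion

When a public tier is all that a mechanism remembers, the cost of coarse reputations is governed by the series $\sum_te^{-\lambda m_t}$. The linearly many reputation values of PropeRBoost can be reduced to $(1+o(1))\ln t/\lambda$ while keeping its three properties. Neither randomization nor time-varying rules allow a smaller leading constant.

The constants in TierBoost are large, and we do not propose it for short horizons. Like PropeRBoost's guarantees, ours concern loss and pay, and do not assert that constant effort is a best response. The lower bound uses the worker's knowledge of her tier. We have not determined how many tiers are needed when a mechanism publishes only the scale and keeps the rest of its state secret.
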